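# Semidefinite Formulations of the Spanning Tree in Hypergraph Polytope Need Size $3^{n-O(\sqrt n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Warme's polytope $\mathrm{STHGP}(n)$ is the convex hull of the spanning trees of the complete hypergraph on $n$ terminals. It has dimension $2^n-n-2$, and dynamic programming describes it by a linear program of size at most $n3^{n-1}$.

We ask whether semidefinite programming can lower the base 3, and prove that it cannot. Every semidefinite program that projects onto $\mathrm{STHGP}(n)$ has size at least $3^{n-O(\sqrt n)}$.

We also consider relaxations that are accurate to a factor $g$ for all non-negative edge weights. For $1\le g\le(3/2)^n$, the smallest one has size between $3^n/(2^{\sqrt n}g)^{O(1)}$ and $5n^43^n/g$. Hence for each fixed $2<b<3$, the best factor attainable in size $b^n$ is $2^{\Theta(n)}$.

The bound for exact optimization persists when the weights are lengths of full Steiner trees in graphs with edge lengths 1 and 2 and exponentially many Steiner vertices.

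## 1 Introduction

A Steiner minimal tree splits at its terminals into *full Steiner trees* (FSTs). If each candidate FST is regarded as a hyperedge weighted by its length, then a Steiner minimal tree is obtained from a minimum spanning tree of the resulting hypergraph. Warme [18] built a branch-and-cut algorithm on this fact. To study its constraints he introduced the polytope $\mathrm{STHGP}(n)$, which has one coordinate for every set of two or more terminals.

Warme's subtour relaxation has $O(2^n)$ constraints, which is linear in the number of variables. It is already inexact for $n=4$, and he found 121 unidentified facets for $n=5$. It is natural to ask how much larger a complete description must be, if auxiliary variables and semidefinite constraints are allowed.

NP-hardness says nothing here, since the number of variables is already exponential. The answer is at least $2^n-n-1$, because a polytope of dimension $d$ needs matrices of order $d+1$ [9]. We know of no better semidefinite lower bound in the literature. Dynamic programming gives an upper bound of $n3^{n-1}$. The question is therefore where between 2 and 3 the base lies.

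We prove that the base is 3, even for very coarse approximations. The terms used below are defined in section 2.

**Theorem 1.1** *There is an absolute constant $C$ such that the following hold for all $n\ge5$.*

1. *For $g\ge1$, every semidefinite relaxation of $\mathrm{STHGP}(n)$ with gap at most $g$ has size at least $3^n/(2^{\sqrt n}g)^C$. This holds even if the gap is required only for weights in $\{0,1\}$.*
2. *For $1\le g\le(3/2)^n$, some semidefinite relaxation with gap at most $g$ has size at most $5n^43^n/g$.*

In terms of its dimension $d$, the polytope thus has semidefinite extension complexity $d^{\log_23+o(1)}$.

Large gaps cannot be forced with FST lengths, for which the subtour relaxation already has gap at most $\ln4$ [3], [6]. Exact optimization, however, is essentially as expensive for these weights as for arbitrary ones.

**Theorem 1.2** *Suppose that a semidefinite relaxation of $\mathrm{STHGP}(n)$ gives the optimum to within an additive error of $1/2$ for the FST weights of every Steiner instance with edge lengths 1 and 2 and at most $2^n$ Steiner vertices. Then its size is at least $3^{n-O(\sqrt n)}$.*

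## 2 Definitions

Let $V$ be a set of $n\ge5$ terminals, with a fixed *root* $\rho\in V$, and let $E=\{e\subseteq V:|e|\ge2\}$. A set $T\subseteq E$ is a *spanning tree* if the bipartite incidence graph of $V$ and $T$ is a tree. Equivalently, $T$ can be ordered $e_1,\dots,e_k$ so that the sets $S_0=\{\rho\}$ and $S_i=S_{i-1}\cup e_i$ satisfy $|e_i\cap S_{i-1}|=1$ and $S_k=V$. Write $x^T$ for the incidence vector of $T$. Then $\mathrm{STHGP}(n)$ is the convex hull of the $x^T$, and $\mathrm{opt}(c)=\min_T c\,x^T$.

Matrices are real, and *psd* means symmetric positive semidefinite. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. A *semidefinite relaxation of size $r$* is a set
$$R=\{\pi(X):X\in\mathcal L,\ X\succeq0\}\ \supseteq\ \mathrm{STHGP}(n),$$
where $\mathcal L$ is an affine space of symmetric $r\times r$ matrices and $\pi$ is an affine map. A linear program with $r$ non-negative variables and any number of equations is the diagonal special case. We say that $R$ has *gap at most $g$* if $c\,x\ge\mathrm{opt}(c)/g$ for all $x\in R$ and all $c\ge0$.

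A *Steiner instance* is a graph with edge lengths whose vertex set contains $V$. Its other vertices are *Steiner vertices*. The *FST weight* $L_e$ is the least length of a tree whose leaves are the terminals of $e$ and whose inner vertices are Steiner vertices. We consider only instances in which such a tree exists for every $e\in E$.

Fix three terminals $v_1,v_2,v_3$ other than $\rho$, and let $U=V-\{\rho,v_1,v_2,v_3\}$. A *partition* is a triple $t=(t_1,t_2,t_3)$ of disjoint, possibly empty, sets with union $U$. It defines a spanning tree $T(t)$ with the three edges $\{\rho,v_i\}\cup t_i$. Subscripts that range over $1,2,3$ are read modulo 3.

## 3 The Factorization Method

Lower bounds on formulations go back to Yannakakis [19], who related them to matrix factorizations. The semidefinite version is due to [5] and [8], and approximations were treated in [2]. We use the following standard form.

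**Lemma 3.1** *Let $R$ be a semidefinite relaxation of size $r$. There are psd matrices $B_T$ of order $r+1$ such that, for every affine function $\varphi$ that is non-negative on $R$, some psd matrix $A$ satisfies $\varphi(x^T)=\mathrm{tr}(AB_T)$ for all $T$.*

**Proof:** Choose feasible matrices $X_T$ with $\pi(X_T)=x^T$. By restricting to the sum of the ranges of all feasible matrices, we may assume that one of them is positive definite. Strong duality gives $A'\succeq0$ and $\gamma\ge0$ with $\varphi(\pi(X))=\mathrm{tr}(A'X)+\gamma$ on $\mathcal L$. Take $A=A'\oplus\gamma$ and $B_T=X_T\oplus1$, padded with zeros if necessary. □

Lee, Raghavendra and Steurer [11] proved the first superpolynomial semidefinite bounds for explicit polytopes, by testing a factorization against a signed *pseudo-density*. Exponential or nearly exponential bounds have recently been obtained for matching [15], for constraint satisfaction [10], [17], and for stable sets and tours [17]. These results fix the exponent at best up to a constant factor, so they do not distinguish $2^n$ from $3^n$. For spanning trees of ordinary graphs, Pelleriti and Pokutta [16] proved a nearly tight bound on linear formulations.

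Our proof normalizes a factorization so that the matrices $B_{T(t)}$ sum to the identity, as in [12]. If their order is much less than $3^n$, most of them have small norm. We then hash the partitions into $|G|^2$ buckets, for a group $G$ of order $(2^{\sqrt n}g)^{O(1)}$, and add up the matrices in each bucket. Two estimates result:

- For a suitable hash function, every bucket has norm at most $2^{O(\sqrt n)}/|G|$.
- If the gap is at most $g$, some bucket has norm larger than $1/|G|$ by a fixed power of $|G|$.

These contradict each other once $G$ is large enough. The second estimate uses the pseudo-density method of [11], Alon's triangle-free graphs [1], and a construction that Cohn, Kleinberg, Szegedy and Umans [4] devised for fast matrix multiplication.

## 4 Two Formulations

Form an acyclic network whose nodes are the sets $S\subseteq V$ containing $\rho$. Whenever $e\in E$ and $|e\cap S|=1$, there is an arc from $S$ to $S\cup e$ with *label* $e$. The label sets of the paths from $\{\rho\}$ to $V$ are exactly the spanning trees.

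An arc is determined by the terminal in $e\cap S$ and a division of the other terminals among $S$, $e$ and neither. So there are at most $n3^{n-1}$ arcs. Unit flows from $\{\rho\}$ to $V$ project onto $\mathrm{STHGP}(n)$, which gives an exact linear formulation of at most this size. This is the usual translation of a dynamic program [13].

Semidefinite constraints let us merge arcs at a controlled loss.

**Theorem 4.1** *For every integer $b\ge1$ there is a semidefinite relaxation with size at most $n2^{n+1}+n^23^{n-1}/b$ and gap at most $4n^2b$.*

**Proof:** Divide the arcs leaving each node into *bundles* of at most $b$ arcs, using at most $2^{n-1}+n3^{n-1}/b$ bundles in all. Fix one path for each spanning tree. For $1\le i\le n-1$ define 0-1 functions on spanning trees as follows:

- $y_{ie}=1$ if the path has an $i$-th arc and its label is $e$.
- $w_{iQ}=1$ if the path has an $i$-th arc and it lies in bundle $Q$.

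Let $\phi(T)$ be the vector of all these values, together with the constant 1. Its length is at most the claimed size. We use the moment construction (see [7]): let $\mathcal L$ be the affine hull of the matrices $\phi(T)\phi(T)^{\mathsf T}$, and define $\pi$ on the diagonal entries by $x_e=\sum_i y_{ie}^2$.

Call a function on trees *certified* if it is a sum of squares of functions in the span of the coordinates of $\phi$. If an affine function of $x^T$ is certified, the identity extends linearly to $\mathcal L$, so the function is non-negative on $R$. Every 0-1 function in the span is certified, and hence so is each $x_e$.

Let $c\ge0$. We may assume $\mathrm{opt}(c)>0$. Call $e$ *heavy* if $c_e\ge\mathrm{opt}(c)/n$. Call a node *reachable* if some path from $\{\rho\}$ reaches it without heavy labels. The node $V$ is not reachable. An *exit* is an arc from a reachable node to an unreachable one, and its label must be heavy.

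Let $u_i$ indicate that the path is at a reachable node after $i$ steps, where a finished path stays at $V$. Then $u_0=1$ and $u_{n-1}=0$. For $i<n-1$, the function $u_i$ is a sum of some of the $w_{i+1,Q}$. Telescoping gives
$$2\sum_i u_{i-1}(1-u_i)-1=\sum_i(u_{i-1}-u_i)^2. \tag{4.1}$$

For heavy $e$, let $z_{ie}$ be the sum of $w_{iQ}$ over the bundles that contain an exit labeled $e$. Arcs in a bundle have distinct labels, so
$$u_{i-1}(1-u_i)=\sum_{e\text{ heavy}}y_{ie}z_{ie}.$$
With $K=2nb$ we have
$$Ky_{ie}+z_{ie}/K-2y_{ie}z_{ie}=(Ky_{ie}-z_{ie})^2/K. \tag{4.2}$$
Also $b-\sum_e z_{ie}$ is certified, since it is a non-negative combination of the $w_{iQ}$ and $1-\sum_Qw_{iQ}$.

Add (4.1), all the identities (4.2), and $K^{-1}\sum_i(b-\sum_ez_{ie})$. This certifies
$$K\sum_{e\text{ heavy}}x_e+(n-1)b/K-1.$$
Therefore $\sum_{e\text{ heavy}}x_e\ge1/(4nb)$ on $R$, and $c\,x\ge\mathrm{opt}(c)/(4n^2b)$. □

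Part 2 of theorem 1.1 follows. For $g<4n^2$ use the flow formulation. Otherwise take $b=\lfloor g/(4n^2)\rfloor\ge g/(8n^2)$, and note that $2^n\le3^n/g$.

## 5 The Lower Bound

Four lemmas prepare for the main result of this section, theorem 5.5.

### 5.1 A Pseudo-Density

We use the following theorem of Alon [1]. For every $j\ge2$ not divisible by 3, there is a triangle-free $d$-regular graph on $N=2^{3j}$ vertices, with $d=2^{j-1}(2^{j-1}-1)$, whose adjacency eigenvalues other than the largest have absolute value at most $\lambda=O(2^j)$.

Let $\Omega$ be the vertex set of a graph. For $a=(a_1,a_2,a_3)\in\Omega^3$, let $\nu(a)$ be the number of $i$ for which $a_i$ and $a_{i+1}$ are not adjacent. Call a function $p$ from $\Omega^3$ to a Euclidean space *pairwise* if $p=f_1+f_2+f_3$, where $f_i$ depends only on $(a_i,a_{i+1})$. Expectations and the norm $\|\cdot\|_2$ refer to the uniform distribution.

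**Lemma 5.1** *For every $g\ge1$ there are a triangle-free graph on a set $\Omega$, a number $1\le\Lambda=O(g^{18})$ and a function $D:\Omega^3\to[-\Lambda,\Lambda]$ such that*

1. *$\mathbb E[D\|p\|^2]\ge0$ for every pairwise $p$, and*
2. *$\mathbb E[D(\nu-1/g)]\le-1/(2g)$.*

**Proof:** Take one of Alon's graphs, and put $\beta=\lambda/d$ and $\eta=\beta\sqrt{N/d}=O(N^{-1/6})$. We can choose $N=O(g^6)$ so that $\eta\le1/(2600g)$.

Let $u(a,a')$ be $N/d$ on adjacent pairs and 0 otherwise, and let $z=u-1$. Then $\|u(a,\cdot)\|_2=\sqrt{N/d}$. For vector-valued functions $\varphi,\psi$ on $\Omega$, the eigenvalue bound gives
$$\big|\mathbb E\,z(a,a')\langle\varphi(a),\psi(a')\rangle\big|\le\beta\|\varphi\|_2\|\psi\|_2. \tag{5.3}$$

Write $u_i=u(a_i,a_{i+1})$ and $z_i=u_i-1$, and set $D_0=-z_1z_2z_3$. Since there are no triangles, $u_1u_2u_3=0$. Hence
$$D_0=u_1u_2+z_3(u_1+u_2-1), \tag{5.4}$$
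and likewise for cyclic shifts of the indices. Averaging (5.4) over $a_3$ gives $u_1+w$, where $w=\mathbb E_{a_3}[z_3u_2]$. We have $\mathbb Ew=0$, and (5.3) with $a_2$ fixed gives $\mathbb E|w|\le\eta$. Therefore
$$\mathbb ED_0=1,\qquad \mathbb E[D_0\nu]\le3\eta.$$

Now let $p$ be pairwise with $\|p\|\le1$ everywhere. Fix $o\in\Omega$. Then
$$\begin{aligned}p(a)={}&p(a_1,a_2,o)+\big[p(o,a_2,a_3)-p(o,a_2,o)\big]\\&+\big[p(a_1,o,a_3)-p(a_1,o,o)-p(o,o,a_3)+p(o,o,o)\big],\end{aligned}$$
so we may assume $\|f_i\|\le4$ everywhere. The bound on $w$ gives
$$\mathbb E[D_0\|f_i\|^2]\ge\mathbb E[u_i\|f_i\|^2]-16\eta.$$
For the cross terms, fix $a_{i+1}$ and apply (5.3) to each of the last three terms of the corresponding shift of (5.4). This gives
$$\mathbb E[D_0\langle f_i,f_{i+1}\rangle]\ge\mathbb E[u_iu_{i+1}\langle f_i,f_{i+1}\rangle]-48\eta.$$

Define
$$m_i=\mathbb E[u_if_i],\qquad f_i^-=\mathbb E[u_if_i\mid a_i]-m_i,\qquad f_i^+=\mathbb E[u_if_i\mid a_{i+1}]-m_i.$$
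The functions $f_i^\pm$ have mean zero and $\|f_i^\pm\|_2\le4$. Conditioning on $a_{i+1}$ gives
$$\mathbb E[u_iu_{i+1}\langle f_i,f_{i+1}\rangle]=\langle m_i,m_{i+1}\rangle+\mathbb E\langle f_i^+,f_{i+1}^-\rangle.$$
Expanding $\mathbb E[u_i\|f_i-m_i-f_i^--f_i^+\|^2]\ge0$ gives
$$\mathbb E[u_i\|f_i\|^2]\ge\|m_i\|^2+\|f_i^-\|_2^2+\|f_i^+\|_2^2-2\,\mathbb E[z_i\langle f_i^-,f_i^+\rangle].$$
By (5.3), the last term has absolute value at most $32\eta$. Adding these estimates, we obtain
$$\mathbb E[D_0\|p\|^2]\ge\Big\|\sum_im_i\Big\|^2+\sum_i\|f_i^++f_{i+1}^-\|_2^2-432\eta\ge-432\eta.$$

By scaling, every $q=\|p\|^2$ with $p$ pairwise satisfies $\mathbb E[D_0q]+432\eta\max q\ge0$. Those $q$ with $\mathbb Eq=1$ form a bounded convex set. The minimax theorem, applied to its closure, gives one function $\omega\ge0$ with $\mathbb E\omega=1$ such that $D=D_0+432\eta\,\omega$ has property 1.

Since $\mathbb ED\ge1$ and $\mathbb E[D\nu]\le1299\eta\le1/(2g)$, property 2 holds. Finally $|D|\le2N^3$, so we take $\Lambda=2N^3$. □

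### 5.2 Random Labels

The next lemma follows the strategy of [11] of passing to the square of a low-degree matrix function. Here that function is a matrix power, and the error is controlled by the norms of the individual terms.

Let $X$ be a finite set and $\Delta\subseteq X^3$. A *random labeling* $\xi$ gives each pair $(i,v)\in\{1,2,3\}\times X$ an independent uniform label $\xi_i(v)\in\Omega$. For $y\in\Delta$, write $\xi(y)=(\xi_1(y_1),\xi_2(y_2),\xi_3(y_3))$.

**Lemma 5.2** *Let $D$ and $\Lambda$ be as in lemma 5.1. Let $F_y$ $(y\in\Delta)$ be psd matrices of order $s$ with $\sum_yF_y\preceq I$ and $\|F_y\|\le\kappa$. Put*
$$H(\xi)=\sum_{y\in\Delta}D(\xi(y))F_y,\qquad h(\xi)=\max\{0,-\lambda_{\min}(H(\xi))\}.$$
*Suppose that $0<\varepsilon\le1$, and that an integer $\ell\ge\ln(s+1)/\varepsilon$ satisfies $\kappa\ell^3\le\varepsilon^2$. Then $\mathbb Eh\le6\Lambda\varepsilon$.*

**Proof:** Since $\|H\|\le\Lambda$, the matrix $Z=I-H/\Lambda$ is psd. Let $W=Z^\ell$ and $m=\mathbb E\|W\|_F^2=\mathbb E\,\mathrm{tr}Z^{2\ell}$.

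Take the orthogonal (Efron–Stein) decomposition $W=\sum_JW_J$ entrywise [14, chapter 8]. Here $W_J$ depends only on the labels of the pairs in $J\subseteq\{1,2,3\}\times X$, and entries of different $W_J$ are orthogonal. Expanding $Z^\ell$ shows that $W_J=0$ unless $J$ contains at most $\ell$ pairs $(i,v)$ for each $i$. Such a $J$ contains at most $\ell^3$ of the sets $J_y=\{(1,y_1),(2,y_2),(3,y_3)\}$.

Write $F_y^{1/2}W=P_y+Q_y$, where $Q_y=F_y^{1/2}\sum_{J\supseteq J_y}W_J$. By orthogonality,
$$\sum_y\mathbb E\|P_y\|_F^2\le\sum_y\mathbb E\|F_y^{1/2}W\|_F^2\le m,\qquad \sum_y\mathbb E\|Q_y\|_F^2\le\kappa\ell^3m\le\varepsilon^2m.$$
Once the labels outside $J_y$ are fixed, $P_y$ is a pairwise function of $\xi(y)$. Thus $\mathbb E[D(\xi(y))\|P_y\|_F^2]\ge0$. By Cauchy–Schwarz,
$$\mathbb E\,\mathrm{tr}(HZ^{2\ell})=\sum_y\mathbb E\big[D(\xi(y))\|P_y+Q_y\|_F^2\big]\ge-\Lambda(2\varepsilon+\varepsilon^2)m.$$
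It follows that $\mathbb E\,\mathrm{tr}Z^{2\ell+1}\le(1+3\varepsilon)m$.

Let $\zeta\ge0$ be a uniformly chosen eigenvalue of the random matrix $Z$. Then
$$(\mathbb E\zeta^{2\ell})^{1+1/(2\ell)}\le\mathbb E\zeta^{2\ell+1}\le(1+3\varepsilon)\,\mathbb E\zeta^{2\ell},$$
so $m\le s(1+3\varepsilon)^{2\ell}$. Since $(1+h/\Lambda)^{2\ell}\le1+\mathrm{tr}Z^{2\ell}$, Jensen's inequality gives
$$1+\mathbb Eh/\Lambda\le(s+1)^{1/(2\ell)}(1+3\varepsilon)\le e^{\varepsilon/2}(1+3\varepsilon)\le1+6\varepsilon.$$
□

### 5.3 Triangles in a Group

For a triple $y$ of group elements, write $\partial_iy=y_i+y_{i+1}$. The following construction is that of [4, proposition 5.2 and lemma 5.4], carried out in characteristic 2. What matters for us is that it yields many more triples than there are group elements.

**Lemma 5.3** *Let $k\ge1$ and $G=\mathbb F_2^{12k}$. There is a set $\Delta\subseteq G^3$ with $|\Delta|\ge(3/2)^k|G|$ such that:*

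1. *For each $i$, the value $\partial_iy$ determines $(y_i,y_{i+1})$ among $y\in\Delta$.*
2. *If $y^1,y^2,y^3\in\Delta$ and $\sum_i\partial_iy^i=0$, then some $y\in\Delta$ has $\partial_iy=\partial_iy^i$ for all $i$.*

**Proof:** The properties are preserved by direct products, so let $k=1$. Write $G=G_1\oplus G_2\oplus G_3$ with $G_i=\mathbb F_2^4$. For $\tau\in\{0,1\}$, say that $y$ has *type* $\tau$ if $y_i\in G_{i+\tau}-\{0\}$ for all $i$. Let $\Delta$ consist of the triples of both types. Then $|\Delta|=2\cdot15^3>\frac32\cdot16^3$.

If $y$ has type $\tau$, then $\partial_iy$ has exactly one zero component, in position $i+\tau+2$. This position determines $\tau$, and the other two components are $y_i$ and $y_{i+1}$. This proves part 1.

For part 2, let $y^i$ have type $\tau_i$, and consider the three positions $i+\tau_i+2$. They cannot all coincide, since the $\tau_i$ take only two values. If exactly two coincided, the sum would be non-zero in that position. So they are distinct, which forces $\tau_1+\tau_2+\tau_3\equiv0\pmod3$. Hence the types are equal. Comparing components gives $y^i_{i+1}=y^{i+1}_{i+1}$, and $y=(y^1_1,y^2_2,y^3_3)$ is as required. □

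### 5.4 Hashing a Factorization

For $\theta:U\to G$ and $S\subseteq U$, let $\theta(S)=\sum_{v\in S}\theta(v)$. The use of linear independence in the next proof resembles the list-decoding argument of Zyablov and Pinsker [20]. Here it is applied to matrices that need not commute.

**Lemma 5.4** *Let $G$ be a finite vector space over $\mathbb F_2$, and let $\mathcal Q$ be a set of partitions. Let $B_t$ $(t\in\mathcal Q)$ be psd matrices of order $s\le4^n$ with $\sum_tB_t\preceq I$ and $\|B_t\|\le|G|^{-2}$. Then there is a map $\theta:U\to G$ such that, for every $\alpha\in G^2$, the matrix*
$$B(\alpha)=\sum_{t\in\mathcal Q:\ \theta(t_1)=\alpha_1,\ \theta(t_2)=\alpha_2}B_t$$
*has norm at most $2^{2\sqrt n+2}/|G|$.*

**Proof:** Choose $\theta$ uniformly at random. For $\lambda,\mu\in G$, let
$$\widehat B(\lambda,\mu)=\sum_t(-1)^{\lambda\cdot\theta(t_1)+\mu\cdot\theta(t_2)}B_t.$$
These matrices are symmetric and have norm at most 1. By Fourier inversion, $B(\alpha)$ is the average of $(-1)^{\lambda\cdot\alpha_1+\mu\cdot\alpha_2}\widehat B(\lambda,\mu)$ over all $\lambda,\mu$.

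Let $q=\lceil\sqrt n\,\rceil$. Choose $\lambda_1,\mu_1,\dots,\lambda_q,\mu_q$ independently and uniformly. Put $P_0=I$ and $P_j=P_{j-1}\widehat B(\lambda_j,\mu_j)$. Expanding $B(\alpha)^q$ shows that for every $\theta$,
$$\max_\alpha\|B(\alpha)\|^q\le\mathbb E_{\lambda,\mu}\|P_q\|_F. \tag{5.5}$$

Fix all the $\lambda_j,\mu_j$, and let $Y_j$ be the span of the first $j$ pairs. Call step $j$ *fresh* if $\lambda_j$ and $\mu_j$ are linearly independent modulo $Y_{j-1}$. Every step satisfies $\|P_j\|_F\le\|P_{j-1}\|_F$.

At a fresh step, condition on the bits $\lambda\cdot\theta(v)$ for $\lambda\in Y_{j-1}$ and $v\in U$. These determine $P_{j-1}$. The bits $\lambda_j\cdot\theta(v)$ and $\mu_j\cdot\theta(v)$ remain independent and uniform. Distinct partitions differ in $(t_1,t_2)$, so the product of their signs has conditional mean zero. The conditional expectation of $\widehat B(\lambda_j,\mu_j)^2$ is therefore
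$$\sum_tB_t^2\preceq|G|^{-2}I.$$
Hence $\mathbb E_\theta\|P_j\|_F^2\le|G|^{-2}\,\mathbb E_\theta\|P_{j-1}\|_F^2$. If there are $f$ fresh steps, we conclude that $\mathbb E_\theta\|P_q\|_F\le\sqrt s\,|G|^{-f}$.

Step $j$ fails to be fresh only if one of $\lambda_j$, $\mu_j$ and $\lambda_j+\mu_j$ lies in $Y_{j-1}$. Given the earlier pairs, this has probability at most $3\cdot4^{j-1}/|G|$. Thus
$$\mathbb E_{\lambda,\mu}|G|^{-f}\le\prod_{j=1}^q\frac{1+3\cdot4^{j-1}}{|G|}\le\frac{2^{q(q+1)}}{|G|^q}.$$
By (5.5), some $\theta$ satisfies
$$\max_\alpha\|B(\alpha)\|\le s^{1/(2q)}\,2^{q+1}/|G|\le2^{2\sqrt n+2}/|G|.$$
□

### 5.5 The Factorization Bound

Let $c=(c_1,c_2,c_3)$ be a triple of 0-1 functions on the subsets of $U$, and write $c(t)=\sum_ic_i(t_i)$. Call $c$ *blocking* if $c(t)\ge1$ for every partition $t$.

**Theorem 5.5** *Let $g\ge1$, and let $\mathcal P$ be a non-empty set of partitions. Suppose that psd matrices $A_c$ and $B_t$ of order $s$ satisfy*
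$$\mathrm{tr}(A_cB_t)=c(t)-1/g$$
*for all blocking $c$ and all $t\in\mathcal P$. Then $s\ge|\mathcal P|/(2^{\sqrt n}g)^{C'}$, where $C'$ is an absolute constant.*

**Proof:** Let $B=\sum_tB_t$. Compress all the matrices to the range of $B$. Then replace $B_t$ by $B^{-1/2}B_tB^{-1/2}$ and $A_c$ by $B^{1/2}A_cB^{1/2}$. This preserves the hypothesis and does not increase $s$, so we may assume $\sum_tB_t=I$.

Take $\Omega$, $D$ and $\Lambda$ from lemma 5.1. Put $\varepsilon=1/(120\Lambda g)$ and $\ell=\lceil2n/\varepsilon\rceil$. Let $k$ be the least positive integer for which
$$\kappa=2^{2\sqrt n+2}(2/3)^k$$
satisfies $\kappa\ell^3\le\varepsilon^2$. Then $k=O(\sqrt n+\log g)$. Take $G$ and $\Delta$ from lemma 5.3. Since $|G|=2^{12k}$, it suffices to derive a contradiction from
$$s\le\frac{|\mathcal P|}{2|G|^2}. \tag{5.6}$$

**Step 1: the buckets.** Let $\mathcal Q=\{t\in\mathcal P:\mathrm{tr}B_t\le|G|^{-2}\}$. The traces sum to $s$, so (5.6) gives $|\mathcal Q|\ge|\mathcal P|/2$. It also gives $s\le3^n$. Apply lemma 5.4 to $\mathcal Q$ to obtain $\theta$.

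For shifts $\gamma_1,\gamma_2\in G$, put $\gamma_3=\gamma_1+\gamma_2+\theta(U)$ and $\theta_i(S)=\theta(S)+\gamma_i$. Every partition satisfies $\sum_i\theta_i(t_i)=0$. Say that $t$ *lies over* $y\in\Delta$ if $\theta_i(t_i)=\partial_iy$ for all $i$. The third of these equations follows from the first two. By part 1 of lemma 5.3, a partition lies over at most one $y$.

For uniformly random shifts, each partition therefore lies over some $y$ with probability $\sigma=|\Delta|/|G|^2$. Let $\mathcal Q'$ consist of the members of $\mathcal Q$ that do so, and fix the shifts so that
$$|\mathcal Q'|\ge\sigma|\mathcal Q|\ge\sigma|\mathcal P|/2.$$

Let $\bar B_y$ be the sum of $B_t$ over the $t\in\mathcal Q$ that lie over $y$. Put
$$M=\sigma I+\sum_{y\in\Delta}\bar B_y,\qquad F_y=M^{-1/2}\bar B_yM^{-1/2}.$$
Then $\sum_yF_y\preceq I$. Each $\bar B_y$ is one of the matrices $B(\alpha)$ of lemma 5.4, so
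$$\|F_y\|\le\frac{2^{2\sqrt n+2}}{\sigma|G|}\le\kappa.$$
Since $\ln(s+1)\le2n$, lemma 5.2 applies with $X=G$. In its notation,
$$\mathbb Eh\le6\Lambda\varepsilon=\frac1{20g}. \tag{5.7}$$

**Step 2: the weights.** Given a labeling $\xi$, set $c_i^\xi(S)=0$ if there is a $y\in\Delta$ such that $\theta_i(S)=\partial_iy$ and $\xi_i(y_i)$ is adjacent to $\xi_{i+1}(y_{i+1})$. Otherwise set $c_i^\xi(S)=1$.

Suppose that $c^\xi(t)=0$ for some partition $t$, with witnesses $y^1,y^2,y^3$. Part 2 of lemma 5.3 gives a $y\in\Delta$ with $\partial_iy=\partial_iy^i$ for all $i$. By part 1, $y$ agrees with $y^i$ in positions $i$ and $i+1$. Then $\xi(y)$ is a triangle, which is impossible. So $c^\xi$ is blocking. Part 1 also shows that $c^\xi(t)=\nu(\xi(y))$ whenever $t$ lies over $y$.

**Step 3: the contradiction.** Let $\tilde A_\xi=M^{1/2}A_{c^\xi}M^{1/2}\succeq0$. Each $\mathrm{tr}(A_cB_t)$ is at most 3, and $\sum_tB_t=I$, so
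$$\mathrm{tr}\tilde A_\xi\le3\sigma|\mathcal P|+3|\mathcal Q'|\le9|\mathcal Q'|.$$
For $t\in\mathcal Q'$, let $y(t)$ be the triple that it lies over. Then
$$\sum_{t\in\mathcal Q'}D\big(\xi(y(t))\big)\Big(\nu\big(\xi(y(t))\big)-\frac1g\Big)=\mathrm{tr}\big(\tilde A_\xi H(\xi)\big)\ge-9|\mathcal Q'|\,h(\xi).$$
Each $\xi(y(t))$ is uniform on $\Omega^3$. By lemma 5.1, the left side has expectation at most $-|\mathcal Q'|/(2g)$. Hence $\mathbb Eh\ge1/(18g)$, contradicting (5.7). □

## 6 Spanning Trees and Steiner Trees

We now deduce the two lower bounds stated in the introduction.

**Proof of theorem 1.1, part 1:** Let $c$ be blocking. For $S\subseteq U$, give the edge $\{\rho,v_i\}\cup S$ weight $c_i(S)$. Give every other edge weight 1, and call the resulting vector $\bar c$.

In a spanning tree of weight 0, every edge contains $\rho$ and exactly one $v_i$. Two edges of a tree share at most one terminal, so such a tree is $T(t)$ for some partition $t$. But $T(t)$ has weight $c(t)\ge1$. Hence $\mathrm{opt}(\bar c)\ge1$.

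If $R$ has size $r$ and gap at most $g$ on 0-1 weights, then $\bar c\,x-1/g$ is non-negative on $R$. Its value at $T(t)$ is $c(t)-1/g$. Apply lemma 3.1, and then theorem 5.5 to the set of all partitions. This gives
$$r+1\ge3^{n-4}/(2^{\sqrt n}g)^{C'}.$$
Increasing the constant yields the stated bound. □

**Proof of theorem 1.2:** Choose $m_1+m_2+m_3=n-4$ so that the set $\mathcal P$ of partitions with $|t_i|=m_i$ has at least $3^{n-4}/n^2$ members. For each blocking $c$, build a Steiner instance with the following Steiner vertices:

- For each $i$ and each $S\subseteq U$ with $|S|=m_i$, there is a vertex $(i,S)$. It is joined to $\rho$ and to each terminal of $S$ by an edge of length 1, and to $v_i$ by an edge of length $1+c_i(S)$.
- There is one *hub*, joined to every terminal by an edge of length 2.

There are at most $2^n$ Steiner vertices, and the hub makes all FST weights finite. Every FST is a star. For $e=\{\rho,v_i\}\cup S$ with $|S|=m_i$, we get $L_e=m_i+2+c_i(S)$. So $T(t)$ has weight $n+2+c(t)$ for $t\in\mathcal P$.

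We claim that $\mathrm{opt}(L)\ge n+3$. The union of the FSTs of any spanning tree contains an ordinary tree that connects $V$ and has only terminals as leaves. If this tree has $j$ Steiner vertices, it has $n+j-1$ edges.

**Case 1.** The tree uses the hub. If $j=1$, its length is $2n$. If $j\ge2$, it has at least $n+1$ edges, at least two of which have length 2.

**Case 2.** The tree avoids the hub. Each $v_i$ needs a neighbor $(i,S)$, so $j\ge3$. If $j\ge4$, there are at least $n+3$ edges. If $j=3$, the three sets cover $U$ and their sizes sum to $|U|$. They therefore form a partition $t$, and the length is $n+2+c(t)\ge n+3$.

This proves the claim. By hypothesis, $L\,x-(n+\frac52)$ is then non-negative on the relaxation. Its value at $T(t)$ is $c(t)-\frac12$ for $t\in\mathcal P$. Lemma 3.1 and theorem 5.5 with $g=2$ complete the proof. □

## 7 Conclusions

The flow formulation of $\mathrm{STHGP}(n)$ is optimal among all semidefinite formulations, up to a factor $2^{O(\sqrt n)}$. The base 3 can be lowered only by accepting an exponential gap on general non-negative weights, and theorem 4.1 shows that an exponential gap is enough.

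We do not know whether the factor $2^{O(\sqrt n)}$ can be replaced by a polynomial. The right power of $g$ is also open: it is 1 in our upper bound and a large constant in our lower bound. Finally, the proof uses hyperedges of size proportional to $n$. It gives no lower bound for the sparse hypergraphs that FST generators typically produce from points in the plane.
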